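# Beyond local efficiency for population indirect causal effects: the minimax price of double robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The doubly robust estimator of the generalized front-door functional is consistent if either a mediator model or a pair of outcome and exposure models is correct. When both specifications hold, it attains the efficiency bound for regular estimators. We show that this is in general not the minimax bound of the union model, and we determine the minimax bound at every interior law of that model. A median of three estimators, combined with two specification tests, is efficient wherever exactly one specification holds. Where both hold, its absolute error is stochastically smaller in the limit than that of the doubly robust estimator. This is true uniformly over neighborhoods shrinking at any rate, and it yields shorter valid confidence intervals. Suppose the two specifications reduce the nonparametric variance by $v\le v'$. Regular estimators then pay at least $v$ above the bound of the harder model, and the median pays at most $v/2$. The smallest possible price is of order $v^4/v'^3$, with sharp constant $\pi/4$ as $v/v'\to0$.

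## 1 Introduction

The population intervention effect compares the observed mean of an outcome with its mean after a harmful exposure is removed (Hubbard and van der Laan, 2008). Its mediated part, the population intervention indirect effect (PIIE), is due to Fulcher, Shpitser, Marealle and Tchetgen Tchetgen (2020). They identified it through the front-door functional $\Psi$ of Pearl (2009), allowing both a direct effect and unmeasured exposure-outcome confounding. Their Theorem 2 gives an estimator $\hat\Psi_{dr}$ that is asymptotically normal in the union of a mediator model $\mathcal M_z$ and an outcome and exposure model $\mathcal M_{y,a}$. At the intersection of these models, its variance $V_{np}$ is the efficiency bound for regular estimators in the union.

Later work has added other parameterizations, machine learning of nuisance functions and further patterns of robustness (Bhattacharya et al., 2022; Guo et al., 2023; Wen et al., 2024). The benchmark in that work remains $V_{np}$. Smaller variances have been sought by assuming additional equality constraints (Guo et al., 2023; Nabi et al., 2026). In missing data problems, improved doubly robust estimators reduce the variance when one working model is wrong, but they agree to first order with the usual estimator when both are right (Cao et al., 2009; Rotnitzky et al., 2012). The inadmissibility results of Liu et al. (2026) concern a different setting, that of structure-agnostic models.

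We show that $V_{np}$ can be beaten within the union model itself. Near the intersection, the union looks like two subspaces that cross. The bound for regular estimators depends only on their linear span, whereas the local minimax theorem requires convexity (van der Vaart, 1998, Theorems 25.20 and 25.21). We construct one estimator that is efficient away from the intersection and dominates $\hat\Psi_{dr}$ at it. We then find the exact local minimax risk, and show that the unavoidable cost of not knowing which model holds obeys a fourth-power law. The guarantees hold along every convergent sequence of laws in the union. The gain is therefore not superefficiency of the Hodges type, which is paid for at nearby laws of the same model.

Several ingredients come from earlier work. Van der Vaart (1989) studied information bounds for nonlinear tangent cones, and Cai and Low (2004) studied minimax rates over unions of convex sets. Taking our median amounts to clipping a doubly robust estimator between two singly robust ones. Testa et al. (2025) proposed such clipping, with regression and weighting estimators as end points, to limit the damage when all models are wrong. Our end points are instead the efficient estimators of the two models. We also use estimated variance weights (Robinson, 1987), omnibus moment tests (Bierens, 1982), and the identities of Stein (1981) and Brown (1971), the latter in the manner of Bickel (1981). To our knowledge, the domination theorem, the minimax bound and the fourth-power law are new.

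Section 2 recalls the functional. Section 3 gives the estimators and the theorems, Section 4 works out an example, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Nonparametric Identification

We observe $n$ independent copies of $O=(C,A,Z,Y)$. The covariates $C$ and the mediator $Z$ are Euclidean vectors, and the exposure $A$ takes finitely many values. Let $g(a\mid c)$ be the exposure probability, and let $f(z\mid a,c)$ be the mediator density with respect to a fixed probability measure $\nu$. Let $\mu(a,z,c)$ and $\sigma^2(a,z,c)$ be the conditional mean and variance of $Y$. All laws considered satisfy, for a known constant $K$,

- **P1.** $1/K\le f\le K$.
- **P2.** $g\ge 1/K$.
- **P3.** $|Y|\le K$ and $\sigma^2\ge 1/K$.

We use versions of these functions for which the bounds hold everywhere. No smoothness in $c$ or $z$ is assumed.

Fix an exposure level $a^*$ and put
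$$
\eta(a,c)=\int\mu(a,z,c)f(z\mid a^*,c)\,d\nu(z),\qquad \xi(z,c)=\sum_a\mu(a,z,c)g(a\mid c),
$$
$$
\gamma(c)=\sum_a\eta(a,c)g(a\mid c),\qquad w=\frac{f(Z\mid a^*,C)}{f(Z\mid A,C)},\qquad \Psi=E\gamma(C).
$$
Suppose that consistency holds, and that $Z(a')\perp A\mid C$ and $Y(a,z)\perp Z(a')\mid A=a,C$ for all $a,a',z$. Lemma 1 of Fulcher et al. (2020) then gives $E\{Y(A,Z(a^*))\}=\Psi$, so the PIIE equals $E(Y)-\Psi$. We state results for $\Psi$. Appendix A2 extends them to the PIIE.

We use two further facts from that paper. By its Theorem 1, $\Psi$ is pathwise differentiable with gradient $\varphi^{eff}=\varphi_Y+\varphi_Z+\varphi_A+\varphi_C$, where
$$
\varphi_Y=w(Y-\mu),\quad \varphi_Z=\frac{I(A=a^*)}{g(a^*\mid C)}(\xi-\gamma),\quad \varphi_A=\eta-\gamma,\quad \varphi_C=\gamma-\Psi .
$$
These four terms are orthogonal, and we write $V_{np}=E(\varphi^{eff})^2$. By the proof of its Theorem 2, the function
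$$
m_{dr}(O;\mu,f,g)=\varphi_Y+\varphi_Z+\eta(A,C)
$$
has mean $\Psi$ if either the $f$ or the pair $(\mu,g)$ inserted in it is correct.

## 3 Estimation and Inference

### 3.1 Parametric working models

Let $\mu_\theta$, $f_\beta$ and $g_\alpha$ be working models whose parameters lie in compact convex Euclidean sets. We assume that these functions and their first three parameter derivatives are uniformly bounded, and that $f_\beta$ and $g_\alpha$ are bounded away from zero.

Let $\mathcal M_z$ contain the laws with $f=f_\beta$ for some $\beta$. Let $\mathcal M_{y,a}$ contain those with $(\mu,g)=(\mu_\theta,g_\alpha)$ for some $(\theta,\alpha)$. Their union is $\mathcal M_{union}$. The relevant scores are
$$
S_\theta=\partial_\theta\mu_\theta\,(Y-\mu)/\sigma^2,\qquad S_\beta=\partial_\beta\log f_\beta,\qquad S_\alpha=\partial_\alpha\log g_\alpha .
$$

Call $P\in\mathcal M_{union}$ *interior* if two conditions hold. First, P1–P3 hold with a constant smaller than $K$. Second, for each of $\mathcal M_z$ and $\mathcal M_{y,a}$ that contains $P$, the true parameters are unique, are interior to their sets, and have scores with nonsingular covariance. Nothing is assumed about the limit of a misspecified fit.

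Let $\Pi_\theta,\Pi_\beta,\Pi_\alpha$ be the $L_2(P)$ projections on the spans of the scores. Define
$$
\varphi_1=(\varphi_Y-\Pi_\theta\varphi_Y)+(\varphi_A-\Pi_\alpha\varphi_A)\ \ \text{on }\mathcal M_{y,a},\qquad
\varphi_2=\varphi_Z-\Pi_\beta\varphi_Z\ \ \text{on }\mathcal M_z .
$$
At the intersection, put $\varphi_0=\varphi^{eff}-\varphi_1-\varphi_2$. Write $v_j=E\varphi_j^2$ and
$$
V_z=E(\varphi^{eff}-\varphi_2)^2=V_{np}-v_2,\qquad V_{y,a}=E(\varphi^{eff}-\varphi_1)^2=V_{np}-v_1 .
$$
At the intersection $\varphi_0,\varphi_1,\varphi_2$ are orthogonal, so $V_{np}=v_0+v_1+v_2$.

The notation $P_n\to P$ means that $P_n\in\mathcal M_{union}$ converges to $P$ in total variation, at any rate. The sample of size $n$ is then drawn from $P_n$. The *local risk* of a possibly randomized estimator sequence $T$ is
$$
\mathcal R(T,P)=\sup_{P_n\to P}\ \sup_{M>0}\ \limsup_{n\to\infty}E_{P_n}\min\big[n\{T_n-\Psi(P_n)\}^2,\,M\big].
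$$
At an interior law of the intersection, every estimator that is regular in both models has $\mathcal R\ge V_{np}$ (van der Vaart, 1998, Theorem 25.20). The estimator $\hat\Psi_{dr}$ attains this value.

### 3.2 Semiparametric estimation

Set aside a pilot sample of size $2n_0$, where $n_0=\lfloor\sqrt n\rfloor$. Only consistency is required of the quantities computed from it.

**Lemma 1.** *There are pilot statistics with the following properties whenever $P_n\to P$ and $P$ is interior.*

1. *Uniformly bounded functions $\tilde\mu,\tilde f,\tilde g$ and $\tilde\sigma^2\ge1/K$ converge in probability, in $L_2(P)$, to the functions $\mu,f,g,\sigma^2$ of $P$.*
2. *Each $\mathcal M\in\{\mathcal M_z,\mathcal M_{y,a}\}$ has a test whose rejection probability tends to zero uniformly over $\mathcal M$. If $P\notin\mathcal M$, its rejection probability under $P_n$ tends to one.*
3. *Nonnegative estimators $\hat V_z,\hat V_{y,a}$ and $\hat v=(\hat v_0,\hat v_1,\hat v_2)$ are consistent whenever their targets are defined at $P$.*

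Let $\mathbb P_n$ average over the remaining observations, and let $\mathbb G_n=\sqrt n(\mathbb P_n-P_n)$. On these observations, fit $\beta$ and $\alpha$ by maximum likelihood, and fit $\theta$ by least squares with weights $1/\tilde\sigma^2$. Compute $\tilde\gamma$ from $(\tilde\mu,\tilde f,\tilde g)$, and $\xi_{\theta,\alpha}$ from $(\mu_\theta,g_\alpha)$. Define
$$
m_z(\beta)=\frac{f_\beta(Z\mid a^*,C)}{f_\beta(Z\mid A,C)}(Y-\tilde\mu)+\int\tilde\mu(A,z,C)f_\beta(z\mid a^*,C)\,d\nu(z),
$$
$$
m_{y,a}(\theta,\alpha)=\frac{I(A=a^*)}{g_\alpha(a^*\mid C)}\{\xi_{\theta,\alpha}(Z,C)-\tilde\gamma(C)\}+\tilde\gamma(C),
$$
and
$$
\hat\Psi_z=\mathbb P_nm_z(\hat\beta),\qquad \hat\Psi_{y,a}=\mathbb P_nm_{y,a}(\hat\theta,\hat\alpha),\qquad \hat\Psi_{dr}=\mathbb P_nm_{dr}(O;\mu_{\hat\theta},f_{\hat\beta},g_{\hat\alpha}).
$$
The first two augment the singly robust estimators of Fulcher et al. (2020). The third is their doubly robust estimator.

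**Lemma 2.** *Let $P_n\to P$ with $P$ interior. There are numbers $\psi_{z,n}$ and $\psi_{y,a,n}$, depending on the data only through the pilot sample, such that*
$$
\begin{aligned}
\sqrt n(\hat\Psi_z-\psi_{z,n})&=\mathbb G_n(\varphi^{eff}-\varphi_2)+o_p(1)&&\text{if }P\in\mathcal M_z,\\
\sqrt n(\hat\Psi_{y,a}-\psi_{y,a,n})&=\mathbb G_n(\varphi^{eff}-\varphi_1)+o_p(1)&&\text{if }P\in\mathcal M_{y,a},\\
\sqrt n\{\hat\Psi_{dr}-\Psi(P_n)\}&=\mathbb G_n\varphi^{eff}+o_p(1)&&\text{if }P\in\mathcal M_z\cap\mathcal M_{y,a}.
\end{aligned}
$$
*Moreover, $\psi_{z,n}=\Psi(P_n)$ if $P_n\in\mathcal M_z$, and $\psi_{y,a,n}=\Psi(P_n)$ if $P_n\in\mathcal M_{y,a}$.*

The proposed estimator is
$$
\hat\Psi_{med}=\begin{cases}\hat\Psi_z&\text{if only }\mathcal M_{y,a}\text{ is rejected},\\ \hat\Psi_{y,a}&\text{if only }\mathcal M_z\text{ is rejected},\\ \operatorname{med}(\hat\Psi_z,\hat\Psi_{y,a},\hat\Psi_{dr})&\text{otherwise.}\end{cases}
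$$
It relies on one model only after the other has been rejected. A test that misses a small misspecification therefore does no harm.

Its limit law involves the cross $\mathbb X=\{t\in\mathbb R^2:t_1t_2=0\}$. Let $N_j\sim N(0,v_j)$, $j=0,1,2$, be independent, and put
$$
e_t=N_1+N_2-\operatorname{med}(0,\ t_1+N_1,\ t_2+N_2).
$$
For a nominal coverage $p\in(0,1)$, let $z_p$ be the $p$-quantile of $|N(0,1)|$. Let $c_p(v)$ be the smallest $c$ such that $\Pr(|N_0+e_t|\le c)\ge p$ for all $t\in\mathbb X$. We use the interval $\hat\Psi_{med}\pm\hat c/\sqrt n$. In the three cases above, $\hat c$ is $z_p\hat V_z^{1/2}$, $z_p\hat V_{y,a}^{1/2}$ and $c_p(\hat v)$, respectively.

**Theorem 1.** *Let $P$ be interior and $P_n\to P$.*

*(a) If $P\in\mathcal M_z\setminus\mathcal M_{y,a}$, then $\sqrt n\{\hat\Psi_{med}-\Psi(P_n)\}$ converges in law to $N(0,V_z)$. If $P\in\mathcal M_{y,a}\setminus\mathcal M_z$, the limit is $N(0,V_{y,a})$. When the limiting variance is positive, the coverage of the interval tends to $p$.*

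*(b) If $P$ lies in both models, then*
$$
\mathcal R(\hat\Psi_{med},P)\le V_{np}-\tfrac12\min(v_1,v_2),
$$
*and for every $c>0$,*
$$
\liminf_n P_n\big(\sqrt n\,|\hat\Psi_{med}-\Psi(P_n)|\le c\big)\ \ge\ \lim_nP_n\big(\sqrt n\,|\hat\Psi_{dr}-\Psi(P_n)|\le c\big)+\Delta(c).
$$
*Here $\Delta(c)\ge0$ does not depend on the sequence, and $\Delta(c)>0$ if $v_1v_2>0$.*

*(c) If $P$ lies in both models and $v_0>0$, the lower limit of the coverage is at least $p$. If also $v_1v_2>0$, there is a constant $c'<z_pV_{np}^{1/2}$, not depending on the sequence, such that $P_n(\hat c\le c')\to1$.*

Thus, when $v_1v_2>0$, the doubly robust estimator is beaten at the intersection for every error tolerance $c$ at once, and its Wald interval is longer than necessary.

### 3.3 The minimax bound

The median is not the best possible combination. Define
$$
R(v_1,v_2)=\inf_\delta\ \sup_{t\in\mathbb X}E\{\delta(t_1+N_1,\,t_2+N_2)-t_1-t_2\}^2 .
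$$
This is the minimax risk for the sum of two normal means, one of which is known to be zero.

**Theorem 2.** *At every interior law, $\inf_T\mathcal R(T,P)=V^*(P)$, where*
$$
V^*(P)=\begin{cases}V_z&P\in\mathcal M_z\setminus\mathcal M_{y,a},\\ V_{y,a}&P\in\mathcal M_{y,a}\setminus\mathcal M_z,\\ v_0+R(v_1,v_2)&P\in\mathcal M_z\cap\mathcal M_{y,a}.\end{cases}
$$
*For each $\varepsilon>0$, there is a single randomized estimator whose local risk equals $V^*(P)$ at all interior laws outside the intersection and is at most $V^*(P)+\varepsilon$ at all interior laws in it.*

In particular, no estimator has smaller local risk than $\hat\Psi_{med}$ where exactly one model holds. The next result gives the size of the bound at the intersection.

**Theorem 3.** *As $\lambda\downarrow0$,*
$$
R(1,\lambda)=1+\Big\{\frac\pi4+o(1)\Big\}\lambda^4 .
$$
*Write $v_{\min}$ and $v_{\max}$ for the smaller and larger of $v_1,v_2$. There are absolute constants $c_1,c_2>0$ such that, at every interior law of the intersection with $v_{\max}>0$,*
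$$
c_1\frac{v_{\min}^4}{v_{\max}^3}\ \le\ V^*(P)-\max(V_z,V_{y,a})\ \le\ \min\Big(c_2\frac{v_{\min}^4}{v_{\max}^3},\ \frac{v_{\min}}2\Big).
$$

An analyst who was told which model holds would face worst-case risk $\max(V_z,V_{y,a})$. The middle expression is therefore the price of double robustness. For $\hat\Psi_{dr}$ the corresponding excess is $v_{\min}$. The price is never zero when $v_{\min}>0$, but almost all of that excess is avoidable when $v_{\min}/v_{\max}$ is small.

## 4 An Example with Main-Effects Models

Let $A$ and $Z$ be binary. Take a logistic mediator model with terms $(1,A,C)$, a logistic exposure model with terms $(1,C)$, and a linear outcome model with terms $(1,A,Z,C)$. Consider an interior law of the intersection with constant $\sigma^2$.

If $v_1=0$, then $w$ is affine in $(A,Z,C)$. Since $w=1$ when $A=a^*$, and $E(w\mid A)=1$, this forces $w\equiv1$. Next, put $h=I(A=a^*)/g(a^*\mid C)$, and let $\theta_Z$ be the outcome coefficient of $Z$. Then $\varphi_Z=\theta_Zh\{Z-E(Z\mid A,C)\}$. So $v_2=0$ forces $\theta_Zh$ to be affine in $(A,C)$, which requires $\theta_Z=0$ or $g$ free of $C$.

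The improvement is therefore strict whenever covariates predict exposure, exposure predicts the mediator, and the mediator predicts the outcome.

For exact values, let $C\to A\to Z$ be a symmetric Markov chain on $\{-1,1\}$, with uniform margins and correlation $r\in(0,1)$ at each step. Let $a^*=1$ and $Y=Z+\{\lambda(1-r^2)\}^{1/2}\zeta$, where $\zeta$ is an independent random sign and $0<\lambda\le1$. Then $\varphi_A=\varphi_C=0$.

Direct calculation gives $Eh^2=2/(1-r^2)$ and $Ew^2=(1+r^2)/(1-r^2)$. The projections of $h$ and $w$ on their respective main effects have squared norms $1+1/(1-r^2)$ and $1/(1-r^2)$. Hence $v_1=\lambda r^2$, $v_2=r^2$ and $\max(V_z,V_{y,a})=2+\lambda$.

| Procedure | Local risk in excess of $2+\lambda$ |
|---|---|
| Doubly robust estimator | $r^2\lambda$ |
| Median estimator | at most $r^2\lambda/2$ |
| Minimax bound | $\{\pi/4+o(1)\}\,r^2\lambda^4$ as $\lambda\to0$ |

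## 5 Discussion

Local efficiency in a union model does not imply minimax optimality in that model. The distinction does not arise for the average treatment effect. Its gradient has no propensity score component, so one of the two variance reductions is zero. The front-door functional depends on every factor of the likelihood, and both reductions can be positive.

The results have four limitations.

1. The gain over $V_{np}$ at the intersection is a constant factor of at most two.
2. The new estimators are generally not asymptotically normal at the intersection. This is why Theorem 1 uses a separate critical value.
3. The union assumption matters. If both models are wrong by order $n^{-1/2}$, the median can have a bias of that order while $\hat\Psi_{dr}$ does not. Some loss outside the union is unavoidable, because the sum of the two Gaussian observations is admissible when $t$ ranges over the whole plane.
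4. We have no closed form for $R(1,\lambda)$ at fixed $\lambda$, and we have not studied finite-sample performance. The pilot construction was chosen to keep the proofs short.

## References

Bhattacharya, R., Nabi, R. and Shpitser, I. (2022). Semiparametric inference for causal effects in graphical models with hidden variables. *J. Mach. Learn. Res.* 23.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9, 1301–1309.

Bierens, H. J. (1982). Consistent model specification tests. *J. Econometrics* 20, 105–134.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* 32, 552–576.

Cao, W., Tsiatis, A. A. and Davidian, M. (2009). Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. *Biometrika* 96, 723–734.

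Fulcher, I. R., Shpitser, I., Marealle, S. and Tchetgen Tchetgen, E. J. (2020). Robust inference on population indirect causal effects: the generalized front door criterion. *J. R. Statist. Soc. B* 82, 199–214. arXiv:1711.03611.

Guo, A., Benkeser, D. and Nabi, R. (2023). Flexible nonparametric inference for causal effects under the front-door model. arXiv:2312.10234.

Hubbard, A. E. and van der Laan, M. J. (2008). Population intervention models in causal inference. *Biometrika* 95, 35–47.

Liu, L., Mukherjee, R. and Robins, J. M. (2026). On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391.

Nabi, R., Guo, A. and Liu, L. (2026). Toward a semiparametric efficiency theory under equality constraints in nested Markov models. arXiv:2608.24602.

Pearl, J. (2009). *Causality*, 2nd ed. Cambridge University Press.

Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica* 55, 875–891.

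Rotnitzky, A., Lei, Q., Sued, M. and Robins, J. M. (2012). Improved double-robust estimation in missing data and causal inference models. *Biometrika* 99, 439–456.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

Testa, L., Chiaromonte, F. and Roeder, K. (2025). Rescuing double robustness: safe estimation under complete misspecification. arXiv preprint.

van der Vaart, A. W. (1989). On the asymptotic information bound. *Ann. Statist.* 17, 1487–1500.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wen, L., Sarvet, A. L. and Stensrud, M. J. (2024). Causal effects of intervening variables in settings with unmeasured confounding. *J. Mach. Learn. Res.* 25. arXiv:2305.00349.

## A1 Proofs of lemmas and theorems

### A1.1 Proof of Lemma 1. Pilot statistics

*Part 1.* Take nested finite partitions of the ranges of $C$ and $Z$ that generate the Borel sets. Refine them slowly enough that the number $k_n$ of $(c,a,z)$ cells is $o(n_0)$. From the first half of the pilot sample, with $0/0=0$, define the following.

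- $\tilde\mu$ is the cell mean of $Y$.
- $\tilde\sigma^2$ is the cell variance of $Y$, truncated below at $1/K$.
- $\tilde g$ is the relative frequency of $a$ within the $c$ cell.
- $\tilde f$ is the relative frequency of the $z$ cell within the $(c,a)$ cell, divided by its $\nu$-measure and truncated above at $K$.

For $j=0,1,2$, consider the vector of sample means of $Y^jI(\text{cell})$. By Cauchy–Schwarz, its expected $\ell_1$ distance from its $P_n$-mean is $O\{(k_n/n_0)^{1/2}\}$. By convergence in total variation, the $\ell_1$ distance between its $P_n$-mean and its $P$-mean tends to zero.

Each estimator is built from ratios $\hat r=\hat x/\hat q$ of sums of these entries, and
$$
q\,|\hat r-x/q|\le|\hat x-x|+|\hat r|\,|\hat q-q|.
$$
Summing over cells shows that each histogram is within $o_p(1)$, in $L_1$, of the histogram computed from $P$. The latter are conditional expectations of $\mu$, $\mu^2+\sigma^2$, $g$ and $f$ given the partitions, so they converge by the martingale convergence theorem. For $f$ the underlying measure is $P_{C,A}\otimes\nu$, which P1 makes comparable to $P_{C,A,Z}$. Truncation and boundedness then give convergence in $L_2(P)$.

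*Part 2.* Let $(B_j)$ and $(B_j')$ be countable algebras generating the Borel sets of $(c,a,z)$ and $(c,a)$. Associate with the three working models the residuals
$$
I_{B_j}-\int I_{B_j}(C,A,z)f_\beta(z\mid A,C)\,d\nu,\qquad I_{B_j}(Y-\mu_\theta),\qquad I_{B'_j}-\sum_aI_{B'_j}(C,a)g_\alpha(a\mid C).
$$
For each working model, let $D(Q)$ be the minimum over its parameter of $\sum_j2^{-j}|Q(\text{residual}_j)|$. Reject $\mathcal M_z$ or $\mathcal M_{y,a}$ if one of its working models has $D>n_0^{-1/4}$ at the pilot empirical law.

If the working model is correct, the empirical $D$ has expectation $O(n_0^{-1/2})$, uniformly in the law. Markov's inequality then bounds the size. If the working model is wrong at $P$, compactness gives $D(P)>0$. The residuals are uniformly bounded and uniformly Lipschitz in the parameter, so the empirical $D$ converges to $D(P)$ under $P_n$.

*Part 3.* On the second half of the pilot sample, fit the working models as in Section 3.2. Insert these fits and the histograms into the scores and the four gradient components. Replace all expectations by sample means, including those that define the projections. Each target is a continuous function of finitely many moments of bounded functions, because the score covariances are nonsingular. Consistency follows from Part 1 and from the consistency of the fits, which is shown next. ∎

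The pilot sample is independent of the main sample. In the remaining proofs we condition on it. By the subsequence characterization of convergence in probability, we may treat the pilot statistics as deterministic sequences with the limits given in Lemma 1.

### A1.2 Proof of Lemma 2. Joint expansion

Let $\vartheta$ collect the parameters used by the estimator in question. Let $\vartheta_0$ be their value at $P$, and let $S$ stack their scores. Let $\ell_n$ be the sum of the corresponding criteria among $-\log f_\beta$, $-\log g_\alpha$ and $(Y-\mu_\theta)^2/(2\tilde\sigma^2)$.

The function $P_n\ell_n$ converges uniformly, together with two derivatives. Its limit has unique minimizer $\vartheta_0$, and the Hessian there is the block diagonal matrix $J=P(SS^\top)$. By compactness and the derivative bounds, $\mathbb P_n\ell_n$ has the same limit in probability.

Let $\vartheta_n$ minimize $P_n\ell_n$. For any working model that is correct at $P_n$, choose its true parameter, which is a minimizer. Both $\vartheta_n$ and $\hat\vartheta$ converge to $\vartheta_0$, so they eventually satisfy their first-order conditions. Also, $\mathbb G_nh_n=o_p(1)$ whenever $h_n$ is uniformly bounded and tends to zero in $L_2(P)$. A Taylor expansion therefore gives
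$$
\sqrt n(\hat\vartheta-\vartheta_n)=J^{-1}\mathbb G_nS+o_p(1).
$$

Each estimator has the form $\mathbb P_nm_n(\hat\vartheta)$, where $m_n$ has bounded second derivatives. The function $m_n(\vartheta_n)$ and its gradient converge in $L_2(P)$ to their values $m$ and $\dot m$ at the true functions of $P$. Thus
$$
\sqrt n\{\mathbb P_nm_n(\hat\vartheta)-P_nm_n(\vartheta_n)\}=\mathbb G_n\{m+(P\dot m)^\top J^{-1}S\}+o_p(1).\tag{A1}
$$
We take $P_nm_n(\vartheta_n)$ as the centering constant.

For $m_z$, the limit is $m=\Psi+\varphi_Y+\varphi_A+\varphi_C$, and
$$
P\dot m=E\int\xi(z,C)\,\partial_\beta f_\beta(z\mid a^*,C)\,d\nu=E(\varphi_ZS_\beta).
$$
The correction in (A1) is therefore $\Pi_\beta\varphi_Z$. Under any law with $f=f_\beta$, the first term of $m_z$ has mean $E\int(\mu-\tilde\mu)(A,z,C)f(z\mid a^*,C)\,d\nu$. So $m_z$ has mean $\Psi$ for every $\tilde\mu$.

For $m_{y,a}$, the limit is $m=\Psi+\varphi_Z+\varphi_C$. Since $E(\xi-\gamma\mid A=a^*,C)=0$,
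$$
P\partial_\theta m=E(w\,\partial_\theta\mu_\theta)=E(\varphi_YS_\theta),\qquad
P\partial_\alpha m=E\sum_a\eta(a,C)\,\partial_\alpha g_\alpha(a\mid C)=E(\varphi_AS_\alpha).
$$
The correction is $\Pi_\theta\varphi_Y+\Pi_\alpha\varphi_A$. Under any law with $(\mu,g)=(\mu_\theta,g_\alpha)$, the mean of $m_{y,a}$ is $E(\gamma-\tilde\gamma)+E\tilde\gamma=\Psi$.

For $m_{dr}$, the limit is $\Psi+\varphi^{eff}$. Double robustness gives both $P\dot m=0$ and $P_nm_n(\vartheta_n)=\Psi(P_n)$. ∎

### A1.3 Proof of Theorem 1. Domination

Compactify $\mathbb X$ by allowing the nonzero coordinate to be infinite. Then $e_t$ extends continuously in $t$, and $|e_t|\le2|N_1|+2|N_2|$.

**Lemma 3.** *For all $t$ in the compactified cross and all $c>0$,*
$$
Ee_t^2\le v_1+v_2-\tfrac12\min(v_1,v_2),
$$
$$
\Pr(|N_0+e_t|<c)\ge\Pr(|N_0+N_1+N_2|<c)+\Delta_0(c).
$$
*Here $\Delta_0(c)\ge0$ is free of $t$, and it is positive if $v_1v_2>0$.*

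*Proof.* First omit $N_0$. If $v_2=0$, then $|e_t|\le|N_1|$ and both claims hold. The case $v_1=0$ is symmetric.

Suppose $v_1v_2>0$, so that $e_t$ has no atoms. By symmetry and continuity it suffices to treat $t=(s,0)$ with $0\le s<\infty$. Put
$$
U=s+N_1,\qquad H=\operatorname{med}(0,U,N_2),\qquad q=\Pr(|N_2|<|U|).
$$

The sign of $N_2$ is independent of $(U,|N_2|)$. Hence $\Pr(H=U)=(1-q)/2$ and $\Pr(H=N_2)=q/2$. Gaussian integration by parts gives
$$
2E\{(N_1+N_2)H\}=v_1(1-q)+v_2q .
$$
The same identity, applied conditionally on $U$, gives the last equality in
$$
EH^2=\tfrac12E\min(U^2,N_2^2)\le\tfrac12E\{|N_2|\min(|U|,|N_2|)\}=\tfrac12v_2q .
$$
Therefore $Ee_t^2\le v_1+v_2-v_1(1-q)-v_2q/2$, which proves the first claim.

For the second claim, let $T=U+N_2$ and $\delta=T-H$, so that $e_t=\delta-s$. If $U$ and $N_2$ have opposite signs, then $\delta=T$. Otherwise $\delta$ is whichever of them is larger in absolute value.

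Put $F(x)=\Pr(\delta\le x)-\Pr(T\le x)$. Then $F(x)\le0$ for $x\le0$, while for $x>0$,
$$
F(x)=\Pr(0<N_2\le x,\ x-N_2<U\le x).
$$
For $b>0$, define $G_-(b)=\Pr(c-b<N_1<c)$ and $G_+(b)=\Pr(c<N_1<c+b)$. The two intervals have equal length, and the center of the first is closer to zero. Hence $G_-(b)>G_+(b)$. Using the symmetry of $N_1$,
$$
\begin{aligned}
\Pr(|\delta-s|<c)-\Pr(|T-s|<c)&=F(s+c)-F(s-c)\\
&\ge E\{G_-(N_2);\,0<N_2\le s+c\}-E\{G_+(N_2);\,0<N_2\le s-c\}\\
&\ge E\{(G_--G_+)(N_2);\,0<N_2\le c\}.
\end{aligned}
$$
The last expression is positive and free of $s$. Take the smaller of the bounds for the two axes.

Finally, restore $N_0$. The function $x\mapsto\Pr(|N_0+x|<c)$ is a mixture of the indicators $I(|x|<c')$, with a nonzero mixing measure on $c'>0$. Integrating the inequality just proved against that measure completes the proof. ∎

*Proof of (a).* By Lemma 1, the model that excludes $P$ is eventually rejected and does not contain $P_n$. So $P_n$ lies in the other model, which is eventually not rejected. Lemma 2, the Lindeberg theorem and the consistency of the variance estimator give the result.

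*Proof of (b).* It suffices to treat subsequences on which the test decisions are constant.

Suppose that only $\mathcal M_{y,a}$ is rejected. Then $P_n\in\mathcal M_z$ eventually, and the limit law is $N(0,V_{np}-v_2)$. This law satisfies both inequalities, with a positive gain in probability if $v_2>0$. The case in which only $\mathcal M_z$ is rejected is symmetric.

Otherwise the median is used. Put
$$
U_1=\sqrt n(\hat\Psi_{dr}-\hat\Psi_{y,a}),\qquad U_2=\sqrt n(\hat\Psi_{dr}-\hat\Psi_z),
$$
$$
t_n=\sqrt n\,\big(\Psi(P_n)-\psi_{y,a,n},\ \Psi(P_n)-\psi_{z,n}\big).
$$
By Lemma 2, $t_n\in\mathbb X$ and
$$
U_j=t_{nj}+W_j\quad(j=1,2),\qquad \sqrt n\{\hat\Psi_{dr}-\Psi(P_n)\}=W_0+W_1+W_2,\tag{A2}
$$
where $W_j=\mathbb G_n\varphi_j+o_p(1)$. By orthogonality, $(W_0,W_1,W_2)$ converges in law to $(N_0,N_1,N_2)$.

The median equals $\hat\Psi_{dr}-n^{-1/2}\operatorname{med}(0,U_1,U_2)$. Along a further subsequence, $t_n$ converges to some $t$ in the compactified cross. The scaled error then converges in law to $N_0+e_t$. Lemma 3 and the portmanteau theorem prove (b), with $\Delta(c)$ the smallest gain among the three cases.

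*Proof of (c).* If exactly one model is rejected, the claims follow from the normal limit above.

Otherwise, let $\Gamma(c,v,t)=\Pr(|N_0+e_t|\le c)$. For $v_0>0$ this is jointly continuous, including at infinite $t$. Lemma 3 gives $\hat c\le z_p(\hat v_0+\hat v_1+\hat v_2)^{1/2}$, so we may assume that $\hat c\to c$ and $t_n\to t$. The coverage tends to
$$
\Gamma(c,v,t)=\lim_n\Gamma(\hat c,\hat v,t_n)\ge p .
$$
If $v_1v_2>0$, Lemma 3 gives $\inf_t\Gamma(z_pV_{np}^{1/2},v,t)>p$. By continuity and compactness, this strict inequality persists at some $c'<z_pV_{np}^{1/2}$ and for all variances near $v$. Hence $\hat c\le c'$ eventually. ∎

### A1.4 Proof of Theorem 2. The minimax bound

*The Gaussian problem.* The function $R$ is symmetric and homogeneous of degree one. It is nondecreasing in each argument, since noise can be added to an observation. Restricting $t$ to one axis gives $R\ge\max(v_1,v_2)$, and summing the observations gives $R\le v_1+v_2$. Monotonicity and homogeneity give continuity where $v_1v_2>0$, and these two bounds give it on the boundary.

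We claim that $R$ equals the supremum $r$ of the Bayes risks of finitely supported priors, and that a minimax rule $\delta_v$ exists. Let $v_1v_2>0$. For a finite set $F\subset\mathbb X$ containing the origin and for $\epsilon>0$, consider the rules with risk at most $r+\epsilon$ on $F$.

This set of rules is nonempty, by the minimax theorem for finite parameter sets. It is convex and bounded in $L_2$ of the law at $t=0$. It is closed by Fatou's lemma, so it is weakly compact. These sets have the finite intersection property. A rule common to all of them has risk at most $r$ on $\mathbb X$, which proves the claim. The same argument applies to a single unrestricted normal mean, whose minimax risk is its variance.

*Lower bound.* We perturb each of the four conditional laws of $P$ by a likelihood ratio. An unrestricted factor with bounded conditional score $h$ receives the ratio $1+uh$. A restricted factor with score $d^\top S$ receives, as appropriate,
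$$
\frac{f_{\beta+ud}}{f_\beta},\qquad \frac{g_{\alpha+ud}}{g_\alpha},\qquad\text{or}\qquad 1+\frac{(\mu_{\theta+ud}-\mu_\theta)(Y-\mu)}{\sigma^2}.
$$
The last ratio makes the conditional mean exactly $\mu_{\theta+ud}$. The product of the four ratios is $1+uh+O(u^2)$ uniformly, where $h$ is now the sum of the four scores. Since $P$ is interior, P1–P3 hold for small $u$.

Let $P$ lie in both models. For $t_0\in\mathbb R$ and $(t_1,t_2)\in\mathbb X$, take $h_t=\sum_{j=0}^2t_j\varphi_j/v_j$, omitting any coordinate with $v_j=0$.

- If $t_2=0$, the mediator component of $h_t$ lies in the span of $S_\beta$. The path can then be taken in $\mathcal M_z$.
- If $t_1=0$, the outcome and exposure components lie in the spans of $S_\theta$ and $S_\alpha$. The path can then be taken in $\mathcal M_{y,a}$.

Let $P_{n,t}$ be the law at $u=n^{-1/2}$. Pathwise differentiability gives
$$
\psi_{n,t}:=\sqrt n\{\Psi(P_{n,t})-\Psi(P)\}\to E(\varphi^{eff}h_t)=t_0+t_1+t_2 .
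$$
Under $P$, the sample likelihood ratios satisfy
$$
\log L_{n,t}=n^{-1/2}\sum_ih_t(O_i)-\tfrac12Eh_t^2+o_p(1).
$$
They therefore converge jointly in law to the likelihood ratios for independent observations $N(t_j,v_j)$.

Fix a finitely supported prior $\Lambda$ on $t$, and take $M$ larger than the squared range of the $\psi_{n,t}$. Projecting a scaled estimate onto that range can only reduce its loss. So the prior average of the truncated risk of any estimator is at least
$$
E_P\min_{x\in\mathbb R}\sum_t\Lambda(t)L_{n,t}(x-\psi_{n,t})^2 .
$$
The integrand is nonnegative and continuous in $(L,\psi)$. Its expectation therefore has lower limit at least the Gaussian Bayes risk.

When $t_0$ and $(t_1,t_2)$ are independent under $\Lambda$, their Bayes risks add. Taking suprema over such priors gives $\mathcal R(T,P)\ge v_0+R(v_1,v_2)$.

If $P$ lies only in $\mathcal M_z$, use scores proportional to $\varphi^{eff}-\varphi_2$. The same argument gives the bound $V_z$. For $\mathcal M_{y,a}$, use $\varphi^{eff}-\varphi_1$.

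*Upper bound.* When exactly one model is rejected, use $\hat\Psi_{med}$. Outside the intersection, this gives local risk $V^*$ by Theorem 1(a). At the intersection, these cases contribute at most $v_0+\max(v_1,v_2)\le V^*$.

Otherwise, fix a mesh $\epsilon>0$ and put $\bar v_j=\epsilon(\lceil\hat v_j/\epsilon\rceil+1)$ for $j=1,2$. Draw independent $N_j'\sim N(0,\bar v_j-\hat v_j)$ and report
$$
\hat\Psi_{dr}+n^{-1/2}\{\delta_{\bar v}(U_1+N_1',\,U_2+N_2')-U_1-U_2\}.
$$
By (A2), the scaled error is
$$
W_0+\delta_{\bar v}(t_{n1}+W_1+N_1',\ t_{n2}+W_2+N_2')-t_{n1}-t_{n2}.
$$

Average its truncated square over $N'$. The result is a function of $W$ that is bounded by $M$ and Lipschitz, with a constant depending only on $M$ and $\epsilon$. In $W_0$ this holds because the truncated square is Lipschitz. In $W_1$ and $W_2$ it holds because the added Gaussian noise has variance at least $\epsilon$.

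Weak convergence is uniform over such functions. At a cost of $o(1)$, we may therefore replace $W$ by independent centered normal variables with variances $(v_0,\hat v_1,\hat v_2)$. The risk is then at most $v_0+R(\bar v_1,\bar v_2)$, which is eventually at most $v_0+R(v_1+3\epsilon,v_2+3\epsilon)$.

The $v_j$ are bounded in terms of $K$, and $R$ is uniformly continuous on bounded sets. One choice of $\epsilon$ therefore gives local risk at most $V^*+\varepsilon$ at every interior law. ∎

### A1.5 Proof of Theorem 3. The fourth-power law

After rescaling, we observe independent $X\sim N(s,1)$ and $W\sim N(t,1)$ with $st=0$, and we estimate $s+\sqrt\lambda\,t$. Let $\phi$ be the standard normal density. We use $\int x^2\phi(x)^2dx=1/(4\sqrt\pi)$.

*Upper bound.* Fix $\rho>1$ and define
$$
u(x)=2\sqrt\pi\,\rho\,x\phi(x),\qquad G(x)=\lambda^2\int_0^xu(y)^2dy,\qquad \delta_1=X-G(X)-\lambda u(X)(W^2-1).
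$$
Then $\int xu(x)\phi(x)\,dx=\rho/2$ and $|G|\le\sqrt\pi\rho^2\lambda^2/2$.

At $(s,0)$, the variable $W^2-1$ has mean zero and variance two. Integration by parts shows that the risk of $\delta_1$ is
$$
1+E(-2G'+G^2+2\lambda^2u^2)=1+EG^2\le1+\tfrac\pi4\rho^4\lambda^4.\tag{A3}
$$

At $(0,t)$, we have $E(W^2-1)=t^2$ and $E(W^2-1)^2=2+4t^2+t^4$. Since $\delta_1$ is odd in $X$, its risk exceeds its risk at the origin by
$$
\lambda t^2\big\{1-\rho+2E(Gu)+\lambda(4+t^2)Eu^2\big\}.
$$
Put $L=\lambda^{-1/4}$. For small $\lambda$, this excess is nonpositive whenever $|t|\le2L$. The bound in (A3) therefore holds there too.

To handle larger $t$, let $\delta_2=\operatorname{sgn}(X)(|X|-1)_++\sqrt\lambda\,W$. Use the rule $\delta$ that equals $\delta_1$ if $|W|\le L$ and $\delta_2$ otherwise.

At $(s,0)$ we have $|\delta_2-s|\le|X-s|+1+|W|$. By Gaussian tail bounds, the switch adds $o(\lambda^4)$ to the risk, uniformly in $s$.

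At $(0,t)$, let $r_j(w)$ be the risk of $\delta_j$ given $W=w$. Then
$$
r_2(w)\le\tfrac12+\lambda(w-t)^2\ \ \text{for all }w,\qquad r_1(w)=1+\lambda t^2+O(\sqrt\lambda)\ \ \text{for }|w|\le3L .
$$
There are two cases.

- If $|t|\le2L$, then $r_2\le r_1$ on $|w|\le3L$. The switch adds at most $E\{r_2(W);\,|W-t|>L\}=o(\lambda^4)$.
- If $|t|>2L$, the risk of $\delta$ is at most $\tfrac12+\lambda+(2+\lambda t^2)\Pr(|W-t|\ge|t|/2)$. For small $\lambda$ this is below one, uniformly in $t$.

Letting $\rho\downarrow1$ gives $\limsup_{\lambda\downarrow0}\{R(1,\lambda)-1\}/\lambda^4\le\pi/4$.

*Lower bound.* Put
$$
b=\tfrac12\sqrt\pi\,\lambda^2,\qquad d=2\sqrt{\pi\lambda},\qquad\tau=\lambda^{1/4}.
$$
Draw $S$ from the density $q(s)=\tfrac b2e^{-b|s|}$. If $|S|>d$, set $(s,t)=(S,0)$. Otherwise set $(s,t)=(0,\pm\tau)$, with a fair random sign. The second case has probability $\omega=1-e^{-bd}$, and
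$$
\omega\tau^2\sim bd\tau^2=\pi\lambda^3 .
$$

Let $\hat s$ and $\hat t$ be the posterior means. Changing the signs of $(t,W)$ preserves the joint law, fixes $s-\hat s$, and reverses $t-\hat t$. The cross term therefore vanishes, and the Bayes risk is
$$
E(s-\hat s)^2+\lambda E(t-\hat t)^2 .
$$
Revealing which case occurred can only reduce the second term. Hence
$$
\lambda E(t-\hat t)^2\ge\lambda\omega\tau^2\{1-E_{t=\tau}\tanh^2(\tau W)\}=\{\pi+o(1)\}\lambda^4.\tag{A4}
$$

Let $m(x,w)$ be the marginal density of the data. Brown's identity states that
$$
E(s-\hat s)^2=1-\mathcal I,\qquad \mathcal I=\iint(\partial_xm)^2/m .
$$
With $m_1$ the marginal density of $X$, we have
$$
m(x,w)=m_1(x)\phi(w)\{1+r(x)k(w)\},\qquad r=\frac{\omega\phi}{m_1},\qquad k(w)=e^{-\tau^2/2}\cosh(\tau w)-1 .
$$
Here $0\le r\le1$ and $k\ge-\tau^2/2$. Also $\int k\phi=0$ and $\int k^2\phi=\cosh(\tau^2)-1\sim\tau^4/2$. Expanding the square gives
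$$
\mathcal I=\int\frac{m_1'^2}{m_1}+\iint\frac{m_1(x)\phi(w)\,r'(x)^2k(w)^2}{1+r(x)k(w)}\,dx\,dw
\le\int\frac{m_1'^2}{m_1}+\{1+o(1)\}\frac{\tau^4}2\int m_1r'^2.\tag{A5}
$$

Write $m_1=q*\phi+e$, where
$$
e(x)=\int_{|s|\le d}q(s)\{\phi(x)-\phi(x-s)\}\,ds .
$$
Since $q$ is even, Taylor's theorem gives $|e(x)|+|e'(x)|=O(\omega d^2)\,e^{-x^2/4}$. Moreover, $q*\phi=\{1+o(1)\}q$ uniformly, and $|(q*\phi)'|\le b\,q*\phi$. It follows that $m_1=\{1+o(1)\}q$ and $m_1'/m_1=o(1)$, both uniformly in $x$.

By the triangle inequality,
$$
\Big(\int\frac{m_1'^2}{m_1}\Big)^{1/2}\le\{1+o(1)\}b+O(\omega d^2b^{-1/2})=\{1+o(1)\}b,
$$
because $\omega d^2b^{-1/2}=O(\lambda^{5/2})$. By dominated convergence,
$$
\int m_1r'^2=\omega^2\int\frac{(\phi'-\phi\,m_1'/m_1)^2}{m_1}=\{1+o(1)\}\frac{\omega^2}{2\sqrt\pi\,b}.
$$
Substitution in (A5) yields
$$
\mathcal I\le\{1+o(1)\}\Big\{b^2+\frac{(\omega\tau^2)^2}{4\sqrt\pi\,b}\Big\}=\Big\{\frac\pi4+\frac\pi2+o(1)\Big\}\lambda^4 .
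$$
Together with (A4), this shows that the Bayes risk is at least $1+\{\pi/4+o(1)\}\lambda^4$. This matches the upper bound.

*Bounds for all $\lambda$.* The expansion shows that $R(1,\lambda)-1$ is of order $\lambda^4$ on some interval $(0,\lambda_0]$. On $[\lambda_0,1]$ it is bounded below by monotonicity. Throughout $[0,1]$ it is at most $\lambda/2$, by Lemma 3. Finally, homogeneity gives
$$
V^*-\max(V_z,V_{y,a})=v_{\max}\{R(1,v_{\min}/v_{\max})-1\},
$$
which completes the proof. ∎

## A2 Additional materials: the population intervention indirect effect

Put $\kappa(a,c)=E(Y\mid A=a,C=c)$. The gradient $Y-E(Y)$ of $E(Y)$ has outcome, mediator, exposure and covariate components
$$
Y-\mu,\qquad\mu-\kappa,\qquad\kappa-E(Y\mid C),\qquad E(Y\mid C)-E(Y).
$$
Subtracting $\varphi_Y,\varphi_Z,\varphi_A,\varphi_C$ from these gives the components for the PIIE. Define the variances $v_j$ from them as in Section 3.1.

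Let $\tilde\kappa(a,c)=\int\tilde\mu(a,z,c)\tilde f(z\mid a,c)\,d\nu$, and put
$$
m_z^\circ=Y-\tilde\mu+\int\tilde\mu(A,z,C)f_\beta(z\mid A,C)\,d\nu,\qquad
m^\circ_{y,a}=\mu_\theta-\tilde\kappa+\sum_a\tilde\kappa(a,C)g_\alpha(a\mid C).
$$
Each has mean $E(Y)$ under its own model, whatever the pilot functions are. Up to the constant $E(Y)$, the limit of $m_z^\circ$ is the sum of the outcome, exposure and covariate components. The limit of $m_{y,a}^\circ$ is likewise the sum of the mediator and covariate components. The mean derivatives in $\beta$, $\theta$ and $\alpha$ converge to
$$
E\{(\mu-\kappa)S_\beta\},\qquad E\{(Y-\mu)S_\theta\},\qquad E[\{\kappa-E(Y\mid C)\}S_\alpha].
$$

Equation (A1) therefore gives Lemma 2 for the PIIE, with estimating functions $m_z^\circ-m_z$, $m_{y,a}^\circ-m_{y,a}$ and $Y-m_{dr}$. The remaining proofs use only Lemmas 1 and 2, pathwise differentiability, and the boundedness and orthogonality of the four components. Theorems 1–3 thus hold for the PIIE as well.
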